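# A Sharp Threshold for Approximating Bayes Factors of Chain Event Graphs under Product Non-Local Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full product non-local prior for a Chain Event Graph (CEG) multiplies the conjugate prior by the distances between all mergeable stages, each raised to a power $2\rho$. Collazo and Smith introduced this prior but found its marginal likelihood unmanageable, and turned to a pairwise substitute that does not define a single Bayesian model. We locate the exponent at which the computation becomes intractable. Running time is measured in the size of the tree and the sample size, and mergeable stages have a bounded number of edges. For $\rho\le1$, with the Euclidean or the Hellinger distance, we give a fully polynomial randomised approximation scheme for the marginal likelihood and a polynomial-time approximate posterior sampler. Both work for any number of stages and any data. For every $\rho>1$, with the Euclidean distance, the marginal likelihood of an input of size $N$ is NP-hard to approximate within a factor $\exp(N^c)$, for some $c>0$. This holds already for three-edge stages with uniform Dirichlet priors.

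**Keywords:** chain event graph, non-local prior, repulsive prior, Bayes factor, Lorentzian polynomial, six-vertex model, approximate counting.

## 1 Introduction

Chain Event Graphs describe discrete processes whose dependence structure varies with context (Smith and Anderson (2008)). A CEG groups the situations of an event tree into stages, and situations in one stage share a probability vector. Selecting a CEG is therefore a clustering problem. It is usually approached by agglomerative search, with Bayes factors computed from independent Dirichlet priors (Freeman and Smith (2011)).

Such priors allow two supposedly different stages to have nearly equal probabilities, so evidence for the simpler model accumulates slowly. Non-local priors (NLPs) counter this by vanishing on the simpler model (Johnson and Rossell (2010)). For CEGs, Collazo and Smith (2016) defined the full product NLP (fp-NLP), which has a factor $d(\pi_i,\pi_j)^{2\rho}$ for each pair of mergeable stages. Its score requires the posterior mean of the product of all these factors, and they saw no scalable way to obtain it, even for $\rho=1$. Partly for this reason they adopted a pairwise prior, under which the prior of a model depends on its competitor. They left algorithms for the fp-NLP as an open problem.

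The same integral arises for repulsive mixture priors (Petralia et al. (2012)). Fúquene et al. (2019) average the penalty over draws from the local posterior, and note that the variance can be large. Cremaschi et al. (2023) take priors with known normalising constants from random matrix theory. Hayashida and Sugasawa (2026) estimate the prior constant by a flat-histogram chain. Polynomial mixing bounds are known for exchangeable determinantal laws (Oveis Gharan and Rezaei (2018)). A posterior, however, gives each stage its own distribution. For the fp-NLP we know of neither an earlier polynomial-time guarantee nor a hardness result.

In this paper we prove both, and the two results meet at $\rho=1$. If mergeable stages have boundedly many edges, Euclidean and Hellinger fp-NLP Bayes factors with $\rho\le1$ can be approximated to any relative accuracy in randomised polynomial time. Euclidean ones with $\rho>1$ are NP-hard to approximate even crudely, once three-edge stages are allowed. Collazo and Smith considered integer $\rho$. Among those Euclidean priors, the quadratic one is thus the only one that is tractable in the worst case, unless NP = RP.

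The algorithm rests on the observation that products of distances with $\rho\le1$ generate Lorentzian polynomials (Brändén and Huh (2020); see also Anari et al. (2019)). Its annealing schedule and learned weights are those of Jerrum et al. (2004). Its analysis adapts the approach of OpenAI (2026) and Chen and Liu (2026) to counting common bases of two matroids. We claim no novelty for that general scheme, but prove in full the version needed here. The hardness proof embeds a six-vertex model in the posterior, and is guided by the hard region of that model found by Cai et al. (2019). Its main step shows that three-edge Dirichlet stages can imitate arbitrary well-separated two-point distributions on a line.

Section 2 sets out the problem. Section 3 states the results and the lemmas behind them. Section 4 gives two examples, and Section 5 discusses what remains open. The longer proofs are in the appendices.

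## 2 Chain Event Graphs and Their Scores

### 2.1 Conjugate Learning

The structure of a CEG is a pair $\mathbb G=(\mathcal T,U)$, where $\mathcal T$ is an event tree and $U$ partitions its non-leaf vertices into stages. Stage $i$ has $L_i\ge2$ edges and a probability vector $\pi_i$. A complete random sample gives it a vector of edge counts $\mathbf n_i$. Under independent Dirichlet local priors $\pi_i\sim\mathrm{Dir}(\alpha_i)$, the marginal likelihood is
$$p_{DLP}(\mathbf n\mid\mathbb G)=\prod_i \mathrm B(\alpha_i+\mathbf n_i)/\mathrm B(\alpha_i),$$
where $\mathrm B$ is the multivariate Beta function.

### 2.2 The Full Product Non-Local Prior

The stages are partitioned into *blocks* of mutually mergeable stages, typically one block per variable. Stages in a block have the same number of edges. We call a stage *mergeable* if its block contains another stage.

Let $d$ be the Euclidean distance $\|\pi-\pi'\|_2$ or the Hellinger distance $\|\sqrt\pi-\sqrt{\pi'}\|_2$. The fp-NLP is proportional to the Dirichlet prior times $\prod d(\pi_i,\pi_j)^{2\rho}$, where the product runs over unordered pairs of stages in a common block. Then
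$$p_{NLP}(\mathbf n\mid\mathbb G)=\frac{K^*}{K}\,p_{DLP}(\mathbf n\mid\mathbb G).\tag{1}$$
Both $K$ and $K^*$ are products over blocks of integrals
$$K(\gamma)=E\prod_{1\le i<j\le k}d(\pi_i,\pi_j)^{2\rho},\qquad \pi_i\sim\mathrm{Dir}(\gamma_i)\text{ independently},\tag{2}$$
with $\gamma_i=\alpha_i$ for $K$ and $\gamma_i=\alpha_i+\mathbf n_i$ for $K^*$.

### 2.3 Measuring the Cost of a Score

The size $N$ of an input is its length when the counts, and the numerators and denominators of the hyperparameters, are written in unary. For the counts this amounts to listing the sample. In (2) we then have $k\le N$, $\gamma_{il}\ge1/N$ and $\sum_l\gamma_{il}\le N$.

A *fully polynomial randomised approximation scheme* (FPRAS) returns an estimate with relative error at most $\varepsilon$, with probability at least $3/4$, in time polynomial in $N$ and $1/\varepsilon$. Taking medians makes the failure probability exponentially small. Real arithmetic, incomplete Beta integrals and truncated Beta draws are carried out to polynomially many digits, and we ignore this rounding.

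## 3 Computing Bayes Factors under Product Non-Local Priors

### 3.1 The Threshold

**Theorem 1.** *Fix a rational $\rho\in(0,1]$ and an integer $L_0$, and let $d$ be the Euclidean or the Hellinger distance. For CEGs whose mergeable stages have at most $L_0$ edges, there is an FPRAS for $p_{NLP}(\mathbf n\mid\mathbb G)$. The fp-NLP posterior of the stage probabilities can also be sampled within total variation distance $\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.*

**Theorem 2.** *Fix a rational $\rho>1$ and let $d$ be the Euclidean distance. There is $c>0$ such that approximating $p_{NLP}(\mathbf n\mid\mathbb G)$ within a factor $\exp(N^c)$ is NP-hard. This holds even if the mergeable stages form one block and each has three edges and the prior $\mathrm{Dir}(1,1,1)$.*

In Theorem 2 the CEG that merges the whole block has a closed-form score. The Bayes factor against that model is therefore equally hard to approximate. The two theorems combine as follows.

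**Corollary 1.** *Fix $L_0\ge3$ and a rational $\rho>0$, and assume $\mathrm{NP}\ne\mathrm{RP}$. For CEGs whose mergeable stages have at most $L_0$ edges, Euclidean fp-NLP Bayes factors admit an FPRAS if and only if $\rho\le1$.*

### 3.2 Exponents up to One

A symmetric kernel $h$ on a finite set $X$ is of *negative type* if $\sum_{x,y}g(x)g(y)h(x,y)\le0$ whenever $\sum_xg(x)=0$. For $\rho\le1$ and $\tau\ge0$, the kernel $d^{2\rho}+\tau$ has this property for both of our distances (Schoenberg (1938)).

Fix a strictly positive kernel $h$ of negative type and $k\ge2$. For real vectors $g_1,\dots,g_k$ on $X$, define the symmetric multilinear form
$$\mathcal Z(g_1,\dots,g_k)=\sum_{x\in X^k}H(x)\prod_ig_i(x_i),\qquad H(x)=\prod_{i<j}h(x_i,x_j).$$
The discrete version of (2) is $Z=\mathcal Z(\nu_1,\dots,\nu_k)$, for probability vectors $\nu_i$.

**Lemma 1.** *For non-negative $g_3,\dots,g_k$, the bilinear form $Q=\mathcal Z(\cdot,\cdot,g_3,\dots,g_k)$ has at most one positive eigenvalue. If $Q(v,v)>0$, then $-Q$ is positive semidefinite on $\{u:Q(u,v)=0\}$. If also $a,b,v$ are non-negative, then*
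$$Q(v,v)\,Q(a,b)\le2\,Q(a,v)\,Q(b,v).\tag{3}$$

*Proof.* See Appendix A.

The next lemma expresses a contrast of averages through changes in a single point. We write $\nu_{-l}$ for a list of vectors with $\nu_l$ omitted.

**Lemma 2.** *Let $\nu_1,\dots,\nu_{k-1}$ be probability vectors and suppose $\mathcal Z(\nu_1,\dots,\nu_{k-1},g)=0$. For $x\in X^{k-1}$ put $\nu(x)=\prod_l\nu_l(x_l)$. There are functions $\psi_l(x,y)$ such that, for every symmetric $F$ on $X^k$ and every $c$ on $X^{k-1}$,*
$$\sum_{x,y}\nu(x)g(y)HF=\sum_{x,y}\nu(x)\Big\{g(y)+\sum_{l<k}\nu_l(y)\psi_l\Big\}H\,\{F-c(x)\},\tag{4}$$
*and*
$$\sum_{x,y}\nu(x)\nu_l(y)H\psi_l^2\le-2\,\mathcal Z(\nu_{-l},g,g).\tag{5}$$
*Here $H$, $F$ and $\psi_l$ are evaluated at $(x,y)$. If $\nu_l$ is a point mass, we may take $\psi_l=0$.*

*Proof.* See Appendix B.

We now define a Markov chain. By duplicating points we may assume that the supports of $\nu_1,\dots,\nu_k$ partition $X$. Points in the support of $\nu_i$ are said to have *colour* $i$. Let $C_{ij}$ be the value of $Z$ when $\nu_i$ is replaced by $\nu_j$, and put
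$$\mu_{ij}(x)=C_{ij}^{-1}H(x)\,\nu_j(x_i)\prod_{l\ne i}\nu_l(x_l),\qquad r_{ij}=C_{ij}/Z.$$
The target law is $\mu=\mu_{ii}$, which does not depend on $i$.

Suppose we have weights $\hat r_{ij}$ within a factor $4$ of $r_{ij}$, with $\hat r_{ii}=1$. The probabilities $p_{ij}\propto r_{ij}/\hat r_{ij}$ are then at least $1/(16k^2)$. Draw $(i,j)$ from $p$ and $x$ from $\mu_{ij}$, and let $\Pi$ be the law of the multiset $\{x_1,\dots,x_k\}$. This multiset either has every colour (class $\Omega_0$), or lacks colour $i$ and has colour $j$ twice (class $\Omega_{ij}$). One step of the chain $P$ has two parts.

1. In $\Omega_0$, delete a uniformly chosen point. In $\Omega_{ij}$, delete one of the two points of colour $j$ uniformly.
2. Let $i$ be the missing colour. Insert a point $y$, of any colour $j$, with probability proportional to $\hat r_{ij}^{-1}\nu_j(y)\prod_{l\ne i}h(y,x_l)$.

This is a two-stage Gibbs sampler, which conditions alternately on the multiset and on $(i,x_{-i})$. So $P$ is reversible for $\Pi$ and positive semidefinite, and its Dirichlet form is
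$$\mathcal E(F)=\langle F,(I-P)F\rangle_\Pi=\sum_{i,j}p_{ij}\,\mu_{ij}\big[(F-c_i)^2\big],\qquad c_i=E[F\mid i,x_{-i}].\tag{6}$$

**Lemma 3.** *Let $F$ be a function of multisets with values in $[0,R]$, and put $D=4k\,\mathcal E(F)^{1/2}$. Then*
$$|\mu_{ij}(F)-\mu(F)|\le3kD\quad\text{for all }i,j,\qquad \mathrm{Var}_\mu(F)\le2k^2RD.$$

*Proof.* See Appendix C.

These bounds are weaker than a spectral gap, but they suffice for learning the weights and sampling from $\mu$.

**Theorem 3.** *Let $h>0$ be of negative type on a finite set $X$, and let $\nu_1,\dots,\nu_k$ be any probability vectors. In time polynomial in $k$, $|X|$, $\log(\max h/\min h)$ and $1/\varepsilon$, one can estimate $Z$ to relative error $\varepsilon$ with probability at least $3/4$, and sample from $\mu$ within total variation distance $\varepsilon$.*

*Proof.* See Appendix D.

To return to (2), we must check that small distances can be rounded upwards.

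**Lemma 4.** *Let $0<\rho\le1$ and $\pi\sim\mathrm{Dir}(\gamma)$, with $\gamma_l\ge1/N$ and $\sum_l\gamma_l\le N$. Let $a,b_1,\dots,b_m$ be points of the simplex, with $m\le N$, and put $G=\prod_jd(\cdot,b_j)^{2\rho}$. For both distances, and a universal polynomial $R(N)$,*
$$E\big[d(\pi,a)^{2\rho}G(\pi)\big]\ge E[G(\pi)]/R(N).$$

*Proof.* See Appendix E.

*Proof of Theorem 1.* By (1) it suffices to treat one integral (2). Put $h=d^{2\rho}+\tau$ and $K_\tau=E\prod_{i<j}h(\pi_i,\pi_j)$. Expand this product. In each term, restore the missing distance factors one at a time, conditioning on all vectors but one and using Lemma 4. This gives
$$K(\gamma)\le K_\tau\le\{1+\tau R(N)\}^{k^2}K(\gamma).$$
Take $\tau=\varepsilon/\{k^2R(N)\}$. The integral then changes by a factor $1+O(\varepsilon)$. The integrand has only increased, so the normalised law changes by $O(\varepsilon)$ in total variation.

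Stick-breaking represents a Dirichlet vector with $L$ entries as a Lipschitz function of $L-1$ independent Beta variables. Divide $[0,1]^{L-1}$ into equal cubes, so small that $h$ varies by a factor at most $1+\varepsilon/k^2$ on each product of two cubes. Since $h$ is Hölder continuous, $h\ge\tau$ and $L\le L_0$, polynomially many cubes suffice. Their probabilities are products of incomplete Beta integrals.

Apply Theorem 3 to the centres of the cubes. To sample, draw each $\pi_i$ from its Dirichlet law restricted to the selected cube. All errors are $O(\varepsilon)$. ∎

### 3.3 Exponents above One

A *two-point instance* consists of $2k$ distinct real numbers, arranged in pairs $a_i<b_i$, each with a positive weight $\omega$. Its value is
$$Z=\sum_{t\in\prod_i\{a_i,b_i\}}\ \prod_i\omega(t_i)\prod_{i<j}|t_i-t_j|^{2\rho}.$$

The reason for the threshold is visible on the points $1,2,3,4$. The three ways of pairing them give products of distances $1$, $3$ and $4$, so Ptolemy's inequality is an equality. After raising to the power $\rho$, it fails exactly when $\rho>1$:
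$$4^\rho>3^\rho+1.\tag{7}$$
This is the condition under which Cai et al. (2019) show that the six-vertex model with weights $1,3^\rho,4^\rho$ is hard. Our embedding enforces the constraints of that model only approximately, so we give a direct reduction. Let $|G|$ be the number of vertices of a graph $G$ and $\mathrm{mc}(G)$ the size of its maximum cut.

**Lemma 5.** *Fix a rational $\rho>1$ and an integer $r\ge1$. From a cubic graph $G$ one can construct in polynomial time a number $A>0$ and a two-point instance such that*
$$\tfrac12\le\frac{Z}{A\,(4/3)^{\rho r\,\mathrm{mc}(G)}}\le2\cdot3^{|G|}.$$
*The instance has $k=\Theta(|G|)$ and $|\log\omega|=O(k\log k)$. Its points lie in $[0,k]$ and are $\Omega(k^{-2})$ apart.*

*Proof.* See Appendix F.

The Dirichlet posteriors in Theorem 2 are unimodal. However, heavily visited stages act as fixed charges that repel the others. Suitably placed, they confine each remaining stage to two prescribed locations.

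**Lemma 6.** *Fix a rational $\rho>1$. Take a two-point instance with $k$ sufficiently large and an integer $q\ge k$. Suppose its points lie in $[0,k^{-2}]$ and are at least $1/q$ apart, and $|\log\omega|\le q$. In time polynomial in $q$ one can construct a block of three-edge stages with $\mathrm{Dir}(1,1,1)$ priors, two data sets $\mathbf n,\mathbf n'$, and numbers $A_1,A_2>0$ such that, for the Euclidean distance,*
$$K^*(\mathbf n)/(A_1Z)\in[\tfrac12,2],\qquad K^*(\mathbf n')/A_2\in[\tfrac12,2].$$

*Proof.* See Appendix G.

*Proof of Theorem 2.* For some constant $\eta_0>0$, it is NP-hard to approximate $\mathrm{mc}(G)$ on cubic graphs with relative error $\eta_0$ (Alimonti and Kann (2000)). Apply Lemma 5 and rescale the points into $[0,k^{-2}]$, which changes $Z$ by a known factor. Then apply Lemma 6 with $q$ polynomial in $|G|$. Let the resulting stages be the children of a root that forms its own block.

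The constant $K$ in (1) is the same for both data sets, so it cancels from the ratio of their marginal likelihoods. Approximating each within a factor $e^{|G|}$ therefore determines $\log Z$ up to $2|G|+O(1)$. By Lemma 5 this determines $\mathrm{mc}(G)$ up to $O(|G|/r)$, with an absolute implied constant.

Since $\mathrm{mc}(G)\ge3|G|/4$, a large fixed $r$ gives relative error below $\eta_0$. Both inputs have size polynomial in $|G|$, so $\exp(N^c)\le e^{|G|}$ for a small $c>0$. ∎

## 4 Two Examples

### 4.1 Agglomerative Search

The radicalisation study of Collazo and Smith (2016) uses $\rho=1$ and variables with at most five categories. Its last level starts with 540 stages, so (2) has 145,530 factors. Theorem 1 covers all trees of this kind, however many situations they have.

An agglomerative search over $m$ situations examines $O(m^3)$ stagings. Under the assumptions of Theorem 1 it can therefore be run with the fp-NLP itself in polynomial time. With high probability, every log score it uses is accurate to within $\varepsilon$. This removes the worst-case computational objection to the fp-NLP. It does not address Collazo and Smith's separate concern that greedy search can be misdirected by this score.

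### 4.2 Repulsive Mixtures

Given an allocation of observations to components, the marginal likelihood of a mixture with a pairwise product prior also has the form (1). Hayashida and Sugasawa (2026) take the pair factor to be a tunable power of the squared Hellinger distance. This kernel is of negative type whenever the power is at most one. Theorem 3 then applies to any component family, on a finite parameter grid and after adding a positive constant to the kernel.

## 5 Conclusions

When stages have a bounded number of edges and three edges are allowed, the approximability of the Euclidean fp-NLP score changes at $\rho=1$, assuming NP ≠ RP. Quadratic repulsion can be handled in polynomial time on every data set. Any larger exponent allows a single Bayes factor to encode an NP-hard problem.

Both statements concern the worst case. The polynomial in Theorem 1 has high degree, which depends on $L_0$ and $\rho$, and we have not tested the algorithm in practice. The data sets in Theorem 2 are adversarial. We have not settled the case $\rho>1$ for trees with only two-edge stages, or for the Hellinger distance. Finding the highest-scoring CEG is a further problem, which we have not addressed.

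## Appendix A: Proof of Lemma 1

We use the following facts from Brändén and Huh (2020, Theorem 2.25 and Corollary 2.11). A homogeneous polynomial of degree $k$ with all coefficients positive is Lorentzian if the Hessian of each $(k-2)$-fold coordinate derivative has at most one positive eigenvalue. Derivatives in non-negative directions preserve the Lorentzian property. The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

The polynomial $w\mapsto\mathcal Z(w,\dots,w)$ has all coefficients positive. Differentiate it in the coordinates $x_3,\dots,x_k$. The Hessian of the result is a positive multiple of the matrix $b(y)h(y,z)b(z)$, where $b(y)=\prod_{l\ge3}h(y,x_l)$. This matrix is congruent to $h$, which is negative semidefinite on a hyperplane. So the polynomial is Lorentzian. Differentiating it along $g_3,\dots,g_k$ proves the first claim, and the second follows.

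For (3), write $a=sv+a'$ and $b=tv+b'$ with $a',b'$ orthogonal to $v$ under $Q$. Then $s,t\ge0$. From $Q(a,a)\ge0$ we get $-Q(a',a')\le s^2Q(v,v)$, and likewise for $b'$. Cauchy–Schwarz for $-Q$ gives $|Q(a',b')|\le st\,Q(v,v)$. Hence $Q(a,b)\le2st\,Q(v,v)$, which is (3). ∎

## Appendix B: Proof of Lemma 2

Each $x_l$ ranges over the support of $\nu_l$, and $\delta_z$ is the point mass at $z$. Starting from $g_0=g$, we construct
$$g_l(y)=g_{l-1}(y)+\nu_l(y)\psi_l(x,y),\qquad\psi_l(x,y)=\phi_l(y)-\phi_l(x_l),$$
where the function $\phi_l$ depends on $x_1,\dots,x_{l-1}$. We maintain the identity
$$\mathcal Z(\delta_{x_1},\dots,\delta_{x_l},\nu_{l+1},\dots,\nu_{k-1},g_l)=0.\tag{8}$$

*Construction.* Fix $x_1,\dots,x_{l-1}$ and let
$$Q=\mathcal Z(\delta_{x_1},\dots,\delta_{x_{l-1}},\nu_{l+1},\dots,\nu_{k-1},\cdot,\cdot).$$
By induction $Q(\nu_l,g_{l-1})=0$. Condition (8) asks that, for each $z$ in the support of $\nu_l$,
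$$\sum_y\nu_l(z)\nu_l(y)Q(\delta_z,\delta_y)\{\phi_l(z)-\phi_l(y)\}=\nu_l(z)Q(\delta_z,g_{l-1}).\tag{9}$$
This is a Laplace equation on a complete graph with positive weights. Its right side sums to zero, so it has a solution. Add a constant to $\phi_l$ so that $Q(\nu_l,\phi_l\nu_l)=0$. Put
$$e_l=\tfrac12\sum_{z,y}\nu_l(z)\nu_l(y)Q(\delta_z,\delta_y)\{\phi_l(z)-\phi_l(y)\}^2=Q(\phi_l^2\nu_l,\nu_l)-Q(\phi_l\nu_l,\phi_l\nu_l).$$
Thus $-Q(\phi_l\nu_l,\phi_l\nu_l)\le e_l$. Multiplying (9) by $\phi_l(z)$ and summing gives $e_l=Q(\phi_l\nu_l,g_{l-1})$. Both arguments are $Q$-orthogonal to $\nu_l$. Lemma 1 and Cauchy–Schwarz now yield
$$e_l\le-Q(g_{l-1},g_{l-1}).\tag{10}$$

*Proof of (5).* For $0\le l<m<k$, define
$$R_{l,m}=-E\,\mathcal Z\big(\delta_{x_1},\dots,\delta_{x_l},(\nu_j)_{l<j<k,\,j\ne m},g_l,g_l\big),$$
where the $x_j\sim\nu_j$ are independent. By (10), the left side of (5) for index $m$ equals $2Ee_m\le2R_{m-1,m}$. The right side is $2R_{0,m}$. It remains to show that $R_{l,m}\le R_{l-1,m}$ for $1\le l<m$.

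Fix $x_1,\dots,x_{l-1}$. Let $S$ be the trilinear form obtained from $\mathcal Z$ by inserting these point masses and the $\nu_j$ with $l<j<k$, $j\ne m$. Averaging $S(\delta_{x_l},g_l,g_l)$ over $x_l$ gives
$$S(\nu_l,g_{l-1},g_{l-1})+2\sum_{z,y}\nu_l(z)\nu_l(y)\{\phi_l(y)-\phi_l(z)\}S(\delta_z,\delta_y,g_{l-1})$$
$$+\sum_{z,y,y'}\nu_l(z)\nu_l(y)\nu_l(y')S(\delta_z,\delta_y,\delta_{y'})\{\phi_l(y)-\phi_l(z)\}\{\phi_l(y')-\phi_l(z)\}.$$
The second term vanishes by antisymmetry. The third is non-negative, because the cyclic sum of $(b-a)(c-a)$ is $a^2+b^2+c^2-ab-bc-ca\ge0$. This proves (5).

*Proof of (4).* The first expression in braces is $g_{k-1}(y)$, so the terms containing $c$ vanish by (8). Also $\sum_{x,y}\nu(x)\nu_l(y)\psi_lHF=0$, since exchanging $x_l$ and $y$ changes only the sign of $\psi_l$. Finally, if $\nu_l$ is a point mass then $y=x_l$ in every term involving $\psi_l$, so $\psi_l=0$ there. ∎

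## Appendix C: Proof of Lemma 3

By (6), $\mu_{ij}[(F-c_i)^2]\le D^2$ for all $i,j$. For $l\ne i$, apply (3) to the form obtained by removing $\nu_i$ and $\nu_l$ from $Z$, with $(v,a,b)=(\nu_l,\nu_i,\nu_j)$. This gives
$$C_{il}C_{lj}\le2ZC_{ij},\qquad\text{and in particular}\qquad C_{il}C_{li}\le2Z^2.\tag{11}$$

*Means.* Apply Lemma 2 to the vectors $(\nu_l)_{l\ne i}$, with $g=\nu_i/Z-\nu_j/C_{ij}$ and $c=c_i$. The left side of (4) is $\mu(F)-\mu_{ij}(F)$. On the right, the term containing $g$ has modulus at most $2D$.

The right side of (5) is at most $4C_{lj}/(ZC_{ij})$. By Cauchy–Schwarz and (11), the term containing $\psi_l$ has modulus at most
$$\{4C_{lj}/(ZC_{ij})\}^{1/2}C_{il}^{1/2}D\le\sqrt8\,D.$$
The total is at most $3kD$.

*Variance.* Let $u_i=E_\mu[F\mid x_1,\dots,x_i]-E_\mu[F\mid x_1,\dots,x_{i-1}]$. Then $|u_i|\le R$ and $\mathrm{Var}_\mu(F)=\sum_i\mu(u_iF)$.

Fix $x_1,\dots,x_{i-1}$. Apply Lemma 2 to their point masses and to $\nu_{i+1},\dots,\nu_k$, with $g=u_i\nu_i/Z$ and $c=c_i$. The hypothesis holds because $u_i$ has conditional mean zero. Average (4) and (5) over independent $x_l\sim\nu_l$, $l<i$.

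The left side of (4) becomes $\mu(u_iF)$, and the term containing $g$ is at most $RD$. For $l>i$, the averaged right side of (5) is at most $2R^2C_{li}/Z^2$. By Cauchy–Schwarz and (11), the corresponding term is at most $2RD$. So $\mu(u_iF)\le2kRD$, and summing over $i$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

*Running from a warm start.* Let $p_0=\Pi(\Omega_0)\ge1/(16k)$. Start $P$ from a law $\lambda\le2\mu$ on $\Omega_0$. Let $F_t=P^tF_0$ be the density at time $t$ with respect to $\Pi$. Then $0\le F_t\le32k$ and $\Pi(F_t)=1$. The spectrum of $P$ lies in $[0,1]$, so
$$\mathcal E(F_t)\le\Pi(F_0^2)/(2t)\le16k/t.$$
Since $\sum p_{ij}\mu_{ij}(F_t)=1$, Lemma 3 gives a time $t$, polynomial in $k/\eta$ and independent of $\lambda$, at which
$$|\mu_{ij}(F_t)-1|\le\eta\ \text{ for all }i,j,\qquad\mu|F_t-1|\le\eta.\tag{12}$$
In particular, every class has its stationary probability up to relative error $\eta$.

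*Returning to $\Omega_0$.* From one starting point $x\sim\lambda$, make $J=\lceil32k\log(1/\eta)\rceil$ independent runs of length $t$. Return the first endpoint in $\Omega_0$, or $x$ if there is none.

Put $a(x)=P^t(x,\Omega_0)$. For $\lambda=\mu$ we have $F_t=a/p_0$. So (12) gives $\mu|a/p_0-1|\le\eta$, and hence $\mu(a<p_0/2)\le2\eta$. For general $\lambda\le 2\mu$, the successful outputs have the measure
$$\sum_x\lambda(x)P^t(x,\cdot)\,\frac{1-(1-a(x))^J}{a(x)}\quad\text{on }\Omega_0.$$
Its $\ell_1$ distance from $F_t\mu=\sum_x\lambda(x)P^t(x,\cdot)/p_0$ on $\Omega_0$ is at most
$$\lambda|1-a/p_0|+\lambda\big[(1-a)^J\big]\le2\eta+5\eta.$$
So the output is within $8\eta$ of $\mu$ in total variation.

*Annealing.* Let $h_0$ be the constant $(k^2+1)\max h$. Put $h_s=h+\tau_s$, where $\tau_1=k^2\max h$ and $\tau_{s+1}=\tau_s/(1+k^{-2})$. Once $\tau_s\le k^{-2}\min h$, append the last kernel $h_S=h$. All these kernels are of negative type, and $S=O(k^2\log(k\max h/\min h))$.

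Consecutive products satisfy $H_s/H_{s-1}\in[1/2,1]$. Hence $\mu^{(s-1)}\le2\mu^{(s)}$, and each $r_{ij}$ changes by a factor at most $2$. At $s=0$ the law is a product and every $r_{ij}$ is $1$.

Suppose the $r_{ij}$ have been estimated within a factor $2$ at levels $0,\dots,s-1$. The estimates at each level are valid weights for the chain at the next. Start from a fresh draw of $\mu^{(0)}$ and apply the return procedure level by level. This gives a draw within $8s\eta$ of $\mu^{(s-1)}$.

From independent such draws, run the level-$s$ chain for $t$ steps and record the class reached. By (12) and Hoeffding's inequality, polynomially many runs estimate
$$r^{(s)}_{ij}=k\,\hat r_{ij}\,p_{ij}/p_0$$
within a factor $2$. The same draws estimate $Z_s/Z_{s-1}=\mu^{(s-1)}(H_s/H_{s-1})$ to relative error $\varepsilon/(4S)$.

For both purposes it suffices to take $\eta$ a small multiple of $\varepsilon/(k^2S^2)$, and enough runs to make the failure probability at each level at most $\varepsilon/(8S)$. Multiplying the ratios by $Z_0=h_0^{k(k-1)/2}$ estimates $Z$. A final pass through all the levels gives the sample. ∎

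## Appendix E: Proof of Lemma 4

Let $\bar\gamma=\sum_l\gamma_l$. Independently of $\pi$ and of each other, draw $s\sim\mathrm{Beta}(1,\bar\gamma)$ and an index $J$ with probabilities $\gamma_J/\bar\gamma$. Then $\pi(s)=(1-s)\pi+se_J$ is again $\mathrm{Dir}(\gamma)$ (Sethuraman (1994)).

Condition on $\pi$ and select an index with $\pi_J\le1/2$. It is drawn with probability at least $N^{-2}$. The density of $s$ is at least $1/N$ on $[0,1/(2N)]$. We parametrise part of the path $\pi(s)$ by $u\in[0,u_0]$, where $u_0=1/(8N)$.

For the Euclidean distance, take $u=s$ and $p(u)=\prod_jd(\pi(s),b_j)^2$.

For the Hellinger distance, $\sqrt{\pi(s)}=e_J\sin\theta+w\cos\theta$ for a fixed unit vector $w\perp e_J$. Here $1-s=\cos^2\theta/\cos^2\theta_0$, and $\sin^2\theta_0\le1/2$. Take $u=\tan\{(\theta-\theta_0)/2\}$ and $p(u)=(1+u^2)^m\prod_jd(\pi(s),b_j)^2$. Note that $(1+u^2)^m\le2$.

In both cases $p$ is a non-negative polynomial of degree at most $2N$, and $u\le ds/du\le4$. Points with parameters $u,u'$ are at distance at least $|u-u'|/2$.

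Markov's inequality for polynomials gives $\max|p'|\le8N^2u_0^{-1}\max p$ on $[0,u_0]$. So $p\ge p(0)/2$ on some interval of length $\ell=u_0/(16N^2)$, and there $G(\pi(s))\ge G(\pi)/4$. On at least one of the outer thirds of this interval, the distance to $a$ is everywhere at least $\ell/12$. That third has length at least $\ell^2/18$ in the variable $s$. Therefore
$$E\big[d(\pi(s),a)^{2\rho}G(\pi(s))\mid\pi\big]\ge N^{-3}\,\frac{\ell^2}{18}\Big(\frac{\ell}{12}\Big)^2\frac{G(\pi)}4.$$
Taking expectations proves the lemma. ∎

## Appendix F: Proof of Lemma 5

*Networks on the line.* A network has nodes $1,\dots,k/2$, each with ports $1,2,3,4$, and $k$ wires that match the ports in pairs. Place port $p$ of node $v$ at $v+\epsilon p$, and give it the weight
$$w_p\prod_{u\ne v}|u-v|^{-4\rho},\qquad w_1=w_4=3^{-\rho/2},\quad w_2=w_3=3^{\rho/2}.$$
The wires are the pairs of a two-point instance, so a configuration occupies one end of each wire. Let $S_v$ be the set of occupied ports of $v$, and put $x_v=|S_v|-2$. Then $\sum_vx_v=0$.

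Define $f(S)=\prod_{p\in S}w_p\prod_{p<p'\in S}|p-p'|^{2\rho}$. On two-element sets,
$$f(12)=f(34)=1,\qquad f(14)=f(23)=3^\rho,\qquad f(13)=f(24)=4^\rho.$$
Take $\epsilon$ to be a small constant times $k^{-2}$. Replacing each distance between ports of different nodes $u,v$ by $|u-v|$ changes the weight of a configuration by a factor in $[1/2,2]$. After this replacement, the port weights cancel the exponents linear in $x$. The weight becomes
$$A_0\prod_vf(S_v)\,\epsilon^{\rho x_v^2}\prod_{u<v}|u-v|^{2\rho x_ux_v},\tag{13}$$
where $A_0$ is explicit and independent of the configuration.

The kernel $\log(1+|u-v|^2)$ is of negative type, because $\log(1+t^2)=\int_0^\infty(1-e^{-st^2})e^{-s}s^{-1}ds$. For $u\ne v$ it differs from $\log|u-v|^2$ by at most $|u-v|^{-2}$. Hence
$$\sum_{u\ne v}x_ux_v\log|u-v|^2\le\sum_{u\ne v}\frac{|x_ux_v|}{|u-v|^2}\le4\sum_vx_v^2.$$
So the last product in (13) is at most $\exp(2\rho\sum_vx_v^2)$.

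Let $Y(\kappa)$ be the sum over configurations of the product of node factors, where a node has factor $f(S_v)$ if $|S_v|=2$ and $\kappa$ otherwise. For any fixed $\kappa\in(0,1]$, a small enough constant in $\epsilon$ gives
$$\tfrac12Y(0)\le Z/A_0\le2Y(\kappa).\tag{14}$$

*Links.* Call ports $1,3$ left ports and ports $2,4$ right ports. A *link* is a row of $s$ nodes, with ports $2,4$ of each wired to ports $1,3$ of the next. When $\kappa=0$, the number of occupied left ports is the same at every node of a link.

If that number is $2$ or $0$, the link is in its *left* or *right* state, with weight $4^{\rho s}$. If it is $1$, the transfer matrix has row sums $1+3^\rho$. The total weight for given end conditions is then at most $(1+3^\rho)^s$. By (7) this is $o(4^{\rho s})$ as $s\to\infty$.

*Rings.* A *ring* is a cycle of $3r$ links. At each junction, port $2$ at the end of one link is wired to port $1$ at the start of the next. This leaves a free port $4$ and a free port $3$ at each junction. The junction wire prevents a left link from being adjacent to a right link.

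A *pattern* records which of the $6r$ free ports are occupied. Its weight is the sum, over the internal wires, of the product of the node factors of the ring, divided by $4^{3r\rho s}$. The patterns arising when all links are left, or all are right, are called *pure*. They have weight at least $1$.

Fix $\eta>0$ with $2(1+\eta)+2^{6r}(4/3)^{3r\rho}\eta\le3$. Choose $s$ large and then $\kappa$ small, so that pure patterns have weight at most $1+\eta$ and all others have weight at most $\eta$. These choices depend only on $\rho$ and $r$.

*The reduction.* Use one ring for each vertex of $G$. For each edge $uv$, add $r$ *crossing* nodes, each using its own junction of ring $u$ and of ring $v$. Wire the free ports $4,3$ of $u$ to ports $1,2$ of the crossing. Wire the free ports $4,3$ of $v$ to its ports $4,3$.

If both rings are pure and agree, the crossing has occupied set $14$ or $23$, and factor $3^\rho$. If they are pure and disagree, it has occupied set $13$ or $24$, and factor $4^\rho$. The largest product of crossing factors over pure patterns is therefore
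$$W=3^{\rho r|E(G)|}(4/3)^{\rho r\,\mathrm{mc}(G)}.$$
No node factor exceeds $4^\rho$. If $j$ rings are impure, the product of crossing factors is thus at most $(4/3)^{3r\rho j}W$. Summing over all patterns gives
$$W\le4^{-3r\rho s|G|}\,Y(0)\le4^{-3r\rho s|G|}\,Y(\kappa)\le3^{|G|}W.$$
Together with (14), this proves the lemma. ∎

## Appendix G: Proof of Lemma 6

Constants $c,C>0$ depend only on $\rho$. Put
$$\delta=q^{-4},\qquad\xi=\delta^4,\qquad\Gamma=\delta^{-4},\qquad M=\xi^{-10}.$$
Identify the plane of the simplex $\Delta$ isometrically with $\mathbb C$. Put the barycentre at $0$ and the real axis along $(1,2,-3)$, and write $z=t+\mathrm iu$. Let $\pi_l(z)$ be the simplex coordinates and $\ell_l(z)=\log\{3\pi_l(z)\}$. The function $\Phi=-\sum_l\ell_l$ is convex, and $\Phi(z)=\frac92|z|^2+O(|z|^3)$.

Fix a piecewise polynomial $C^3$ function $\chi$ with values in $[0,1]$, equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge1$. The *wells* of pair $i$ are the discs of radius $\delta$ about $a_i$ and $b_i$.

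*Step 1: a potential that cancels the Dirichlet curvature.* For a small constant $r_0$, put $\beta=\frac92(1-\sqrt{r_0})$ and
$$B_0(z)=\begin{cases}\beta|z|^2,&|z|\le r_0,\\ \beta r_0^2\{1+2\log(|z|/r_0)\},&|z|>r_0.\end{cases}$$
Up to a constant, this is the logarithmic potential of a uniform density on $|z|\le r_0$. On that disc $\Phi-B_0=\frac92\sqrt{r_0}\,|z|^2+O(|z|^3)\ge0$, and the radial derivative of $\Phi-B_0$ is positive on its boundary. Further out, $\Phi-B_0$ is convex along rays. So $B_0\le\Phi$ on $\Delta$.

Let $B=B_0+\chi(z/r_0)(\Phi-B_0)$. The added term has Laplacian $O(\sqrt{r_0})$. Fix $r_0$ so small that $\nabla^2B\ge1$ on $|z|<r_0$. Then $B\le\Phi$ on $\Delta$, with equality on $D_0=\{|z|\le r_0/2\}$.

*Step 2: two wells for each pair.* On the real axis let $P(t)=\prod_l\pi_l(t)$, a cubic with distinct roots $t_l$. Then $\ell_l'(t)=1/(t-t_l)$. Put $V_0(t)=\int_0^ts^3P(s)^{-1}ds$.

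Let $c_i$ be the mean of the density on $[a_i,b_i]$ proportional to $(t-a_i)(b_i-t)/P(t)$. It is at least $c/q$ from both endpoints. Partial fractions give $\theta_i\in\mathbb R^3$, with $|\theta_i|\le C$, such that $w_i=V_0+\theta_i\cdot\ell$ satisfies
$$w_i'(t)=(t-a_i)(t-c_i)(t-b_i)/P(t).$$
By the choice of $c_i$, the function $w_i$ takes its minimum $m_i$ over $|t|\le r_0$ at both $a_i$ and $b_i$. At distance at least $\delta/2$ from both, $w_i-m_i\ge c\delta^2/q^2\ge\delta^3$.

Define a function common to all pairs,
$$V(z)=\chi(2z/r_0)\{V_0(t)+\Gamma u^2\}+\{1-\chi(2z/r_0)\}\Gamma.$$
Its Laplacian is supported in $D_0$ and bounded by $C\Gamma$. Choose $\Lambda$ to be a constant multiple of $\Gamma$ such that
$$\sigma=(2\pi)^{-1}\nabla^2(\Lambda B-V)\ge0.$$
Then $\sigma\le C\Gamma$, and its total mass $\bar\sigma$ is of order $\Gamma$. Since $B-B_0$ and $V-\Gamma$ have compact support,
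$$\Lambda B(z)-V(z)=\int\log|z-y|\,\sigma(y)\,dy+\text{constant}.$$

Put $W_i=\Lambda(\Phi-B)+V+\theta_i\cdot\ell$. On $D_0$ we have
$$W_i\ge w_i(t)+\Gamma u^2-C|u|\ge w_i(t)+\Gamma u^2/2-C\delta^4.$$
Off $D_0$ we have $W_i\ge\Gamma-C$, because $\sum_l|\ell_l|\le\Phi+C\le\Phi-B+C'$. This last bound is uniform over bounded $\theta_i$. Near $a_i$ and $b_i$ we have $W_i=w_i(t)+\Gamma u^2+O(|u|)$. It follows that:

- (a) $W_i\ge m_i-C\delta^4$ on $\Delta$;
- (b) $W_i\ge m_i+\delta^3/2$ outside the two wells;
- (c) $W_i\le m_i+C\delta^4$ within distance $\xi$ of $a_i$ or $b_i$.

If $\theta_i$ is changed by at most $q^2\delta^4$, then (b) holds with $\delta^3/3$ and (c) holds with $Cq^2\delta^4$. Call such changes *admissible*.

*Step 3: replacing $\sigma$ by point charges.* This discretisation is a standard device of potential theory (see Saff and Totik (1997)). Cover the support of $\sigma$ by $O(\xi^{-6})$ squares of side $\xi^3/8$. Distribute $M$ points among them in proportion to their masses, up to rounding. Choose these *anchors* $y_1,\dots,y_M$ distinct, with simplex coordinates that are multiples of $1/M$. Each square contains more than $M$ such positions.

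The empirical law of the anchors is within $\xi^3/2$ of $\sigma/\bar\sigma$ in the 1-Wasserstein distance. It stays within $\xi^3$ if each anchor moves by at most $\zeta=M^{-4}$. The estimates (15) to (17) below use only this weaker bound. Put
$$\mathcal R(z)=\frac{\bar\sigma}M\sum_j\log|z-y_j|-\int\log|z-y|\,\sigma(y)\,dy.$$
The function $\log\max(|z-y|,\xi)$ is $\xi^{-1}$-Lipschitz in $y$. Substituting it for the logarithm raises the integral by at most $C\Gamma\xi^2$. The average of $\log|z-y|$ over $z$ in a disc of radius $\xi$ is also $\xi^{-1}$-Lipschitz in $y$. As $\Gamma\xi^2=\delta^4$, we obtain
$$\mathcal R\le C\delta^4\text{ everywhere},\qquad\mathcal R\ge-C\delta^4\text{ on average over every disc of radius }\xi.\tag{15}$$

Let $T=2\rho M/\bar\sigma$, which is of order $\delta^{-36}$. Give stage $i$ the counts $n_{il}$ obtained by rounding $T(\Lambda-\theta_{il})$, and redefine $\theta_{il}=\Lambda-n_{il}/T$. This changes $\theta_i$ by $O(1/T)$, which is admissible and preserves (a) and (c). For a constant $C_0$ with $|\log C_0|=O(M)$,
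$$f_i(z):=e^{\mathbf n_i\cdot\ell(z)}\prod_j|z-y_j|^{2\rho}=C_0\,e^{T\{\mathcal R(z)-W_i(z)\}}.$$
Let $I_i(s)$ be the integral of $f_i$ over the well about $s\in\{a_i,b_i\}$. Bound it below by Jensen's inequality on the disc of radius $\xi$ about $s$, using (c) and (15). With (a) this gives $|\log\{I_i(b_i)/I_i(a_i)\}|\le CT\delta^4$ for the present counts. With (b) it gives, also after any admissible change,
$$f_i(z)\le e^{-T\delta^3/5}\min_sI_i(s)\quad\text{outside the two wells}.\tag{16}$$

*Step 4: tuning the weights.* Near the wells, $\mathbf n_i\cdot\ell$ is $CM$-Lipschitz. The function $\prod_j|z-y_j|^{2\rho}$ is subharmonic. The mean value inequality on discs of radius $1/M$, together with (16), gives
$$f_i(z)\le CM^2I_i(s)\quad\text{for }|z-s|\le2\delta.\tag{17}$$
Cauchy's estimate for $\prod_j(z-y_j)$ on the same discs then gives $|\nabla f_i|\le CM^3I_i(s)$ on the well. So Riemann sums compute $I_i(s)$ to relative error $q^{-3}$ in polynomial time.

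Raising $n_{i1}$ by one multiplies $f_i$ by $3\pi_1$. This raises $\log\{I_i(b_i)/I_i(a_i)\}$ by an amount between $c/q$ and $C/k^2$. Hence some change in $n_{i1}$ of size at most $CqT\delta^4$ achieves
$$\frac{I_i(b_i)}{I_i(a_i)}=\{1+O(k^{-2})\}\,\frac{\omega(b_i)}{\omega(a_i)}.\tag{18}$$
Such a change is admissible, and exhaustive search finds one.

By (17) and the local integrability of $|z-y_j|^{-1}$, the gradient of $\log I_i(s)$ in each anchor is at most $CM^2$. Moving all anchors by at most $\zeta$ therefore changes $I_i(s)$ by a factor $1+O(1/M)$. The same is true of $\prod_{j<j'}|y_j-y_{j'}|^{2\rho}$, since the anchors are at least $1/M$ apart.

*Step 5: the block.* The block consists of the $k$ stages above and one stage for each anchor. Anchor stage $j$ has counts $Q\pi(y_j)$, where $Q$ is a multiple of $M$ chosen below. Stage $i\le k$ has local posterior density $e^{\mathbf n_i\cdot\ell}/\beta_i$, with $\beta_i$ explicit.

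Condition on the parameters $y_j'$ of the anchor stages, and suppose that all satisfy $|y_j'-y_j|\le\zeta$. The conditional expectation in (2) is
$$\prod_i\beta_i^{-1}\prod_{j<j'}|y'_j-y'_{j'}|^{2\rho}\int_{\Delta^k}\prod_if_i(z_i)\prod_{i<i'}|z_i-z_{i'}|^{2\rho}\,dz,$$
where $f_i$ is formed with the $y_j'$.

Where each $z_i$ lies in one of its wells, moving it to the centre changes the last product by a factor $1+O(k^2q\delta)$. By (18), this region contributes $\{1+O(1/k)\}A_1Z$, where
$$A_1=\prod_{j<j'}|y_j-y_{j'}|^{2\rho}\prod_i\frac{I_i(a_i)}{\beta_i\,\omega(a_i)}.$$
Step 4 computes $A_1$ to relative error $O(1/k)$. By (16), the rest of $\Delta^k$ contributes a relative amount at most $C^k(Cq)^{\rho k^2}e^{-T\delta^3/5}$, which tends to zero.

A Beta variable with integer parameters is an order statistic of uniform variables. By Hoeffding's inequality, the probability that some $|y_j'-y_j|$ exceeds $\zeta$ is therefore at most $CMe^{-cQ\zeta^2}$. The integrand in (2) is at most $2^{\rho(k+M)^2}$. Also $A_1Z\ge\exp\{-\mathrm{poly}(q)\}$, with a polynomial that does not involve $Q$. So a polynomially large $Q$ makes this event negligible, and $K^*(\mathbf n)/(A_1Z)\in[1/2,2]$.

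For $\mathbf n'$, treat all $k+M$ stages as anchor stages at distinct points of the same grid. Let $A_2$ be the product of the $2\rho$-th powers of their pairwise distances. The same concentration argument gives $K^*(\mathbf n')/A_2\in[1/2,2]$. ∎
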